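\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\inj}{inj}

\title{The Smallest Reservoir for Very Dense Subgraphs\\ in Power Law Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many uniformly sampled edges are needed to detect a very dense
subgraph on $s$ nodes in an $n$-node graph with Zipf degrees of exponent $2$.
An algorithm must accept every such graph and reject the random graph with the
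same degrees. For $s=\Theta(\sqrt n)$, Mathieu and de Rougemont look for a giant
component in a Reservoir of $O(\sqrt n\log n)$ edges. We show that the optimal
size is $\Theta(n^{1/3}\log n)$, and that it is enough to look for a path with
three edges. We then consider smaller subgraphs, with the configuration
multigraph as the random model. The optimal exponent is a step function of $s$:
it jumps from $1/3$ to $3/8$ at the scale $\sqrt n/\log^{1/4}n$, and moves through
values $\frac12-\frac1{4r+4}$ at the scale $\sqrt n/\log n$. The jumps are at
sharp thresholds, given by a moment problem. Away from the thresholds, our bounds
on each step match up to a polylogarithmic factor. For cliques there are
infinitely many steps. They accumulate at an explicit size $s_\infty$, and
cliques of size $(1+\eps)s_\infty$ have optimal Reservoir size
$n^{1/2-\Theta(\eps)}$.
\end{abstract}

\noindent{\bf Keywords:} dense subgraphs, Reservoir sampling, random graphs,
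sample complexity, moment problems.

\tableofcontents

\section{Introduction}

A Reservoir \cite{V85} keeps a uniform sample of $k$ edges from a stream. Mathieu
and de Rougemont \cite{MdR20} showed that in a power law graph, a very dense
subgraph on $\Omega(\sqrt n)$ nodes creates a giant component in a Reservoir of
size $O(\sqrt n\log n)$, whereas a random graph with the same degrees does not.
That size is dictated by the emergence of the giant component. But a smaller
Reservoir, which consists of small trees, also carries information. How small can
the Reservoir be, and how does the answer depend on the size of the subgraph?

{\bf Very dense subgraphs.} Fix $0<\gamma\le1$. A \emph{$\gamma$-clique} of size
$s$ is a set of $s$ nodes with at least $\gamma\binom s2$ adjacent pairs. By
averaging, it contains $\gamma$-cliques of all smaller sizes.

{\bf Zipf degrees and random graphs.} The \emph{Zipf degree sequence} of
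\cite{MdR20} has $\lfloor D^2/i^2\rfloor$ nodes of degree $i$ for $1\le i\le D$.
If the sum is odd, one node of degree $1$ gets degree $0$, and we ignore that
node. The number of nodes is $n\sim\pi^2D^2/6$ and the number of edges is
$m=\Theta(n\log n)$. We set
\[
M=2m,\qquad L=M/D^2=\ln D+O(1).
\]
A \emph{Zipf graph} is a simple graph with these degrees, assigned to the nodes in
any order. Zipf multigraphs are defined likewise. The \emph{configuration model}
gives $d_v$ stubs to each node $v$ and matches all the stubs uniformly, which
yields a Zipf multigraph. The \emph{simple model} is the uniform Zipf graph. In
both models the degrees are assigned to the nodes in a uniformly random order, so
that the name of a node says nothing about its degree.

{\bf Reservoir algorithms.} We keep the one-sided stochastic requirement of
\cite{MdR20}: Yes instances are arbitrary, and No instances are random.

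\begin{definition}\label{def:problem}
A \emph{Reservoir algorithm of size $k$} knows $n,\gamma,s$ and sees only a
uniform set $R$ of $k$ edges of its input. It solves the \emph{$(\gamma,s)$
problem} against a random model with error $\eps$ if:
\begin{itemize}
\item it accepts each Zipf graph that has a $\gamma$-clique of size $s$ with
probability at least $1-\eps$;
\item it rejects an input drawn from the model with probability at least $1-\eps$.
\end{itemize}
We only consider values of $s$ for which Yes instances exist. By
Lemma~\ref{lem:complete}, this includes all $s\le\sqrt n/3$ when $n$ is large.
\end{definition}

{\bf Results for large subgraphs.} For $s=\delta\sqrt n$ and constant error below
$1/2$, the optimal size is $\Theta(n^{1/3}\log n)$, against either model
(Theorems~\ref{thm:path} and~\ref{thm:lower}). This is smaller than the Reservoir
of \cite{MdR20} by a factor $n^{1/6}$.

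{\bf Results for smaller subgraphs.} Our main result is that, against the
configuration model, the optimal exponent is a staircase. Let
$\beta=\zeta(3/2)/3\approx0.8708$. In Section~\ref{sec:patterns} we define
constants $\beta/\gamma=\sigma_1=\sigma_2\ge\sigma_3\ge\cdots$, which depend only
on $\gamma$ and have a positive limit $\sigma_\infty$. The thresholds are
\begin{equation}\label{eq:thresholds}
s_0=\Big(\frac{\beta^2}{\gamma^3}\Big)^{1/4}\frac{D}{L^{1/4}},\qquad
s_r=\sigma_r\frac DL\quad(1\le r\le\infty).
\end{equation}
For fixed $\eps>0$ and $r\ge1$, Theorems~\ref{thm:trees}, \ref{thm:scan}
and~\ref{thm:lower} give the following Reservoir sizes.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Size of the $\gamma$-clique & Necessary & Sufficient\\
\midrule
$(1+\eps)s_0\le s$ & $\Omega(n^{1/3}\log n)$ & $O(n^{1/3}\log^8n)$\\
$(1+\eps)s_r\le s\le(1-\eps)s_{r-1}$ & $\Omega(n^{\frac12-\frac1{4r+4}}\log n)$
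 & $O(n^{\frac12-\frac1{4r+4}}\log^8n)$\\
$\eps D/L\le s\le(1-\eps)s_\infty$ & $n^{1/2-o(1)}$ & $O(\sqrt n\log^4n)$\\
\bottomrule
\end{tabular}
\end{center}
Some steps are empty: as $s_1=s_2$, the step with exponent $5/12$ is missing. For
cliques ($\gamma=1$) the first exponents are $1/3$, $3/8$ and $7/16$, and
Theorem~\ref{thm:cliques} gives
\[
\sigma_\infty=\frac{(1+\frac12+\dots+\frac19)^{3/2}}{9\sqrt3}\approx0.3052,
\qquad \sigma_r=\sigma_\infty+\Theta(1/r).
\]
The exponent therefore jumps infinitely often while the size of the clique changes
by a factor less than $3$.

The steps have the following origin. Trees with $j$ edges appear in the Reservoir
when $k$ is about $n^{1/2-1/(2j)}$. Counts of trees with at most $2r+2$ edges can
certify that, around almost every node, the degrees of the neighbors have the same
first $r$ moments as in the random graph. The threshold $s_r$ is the size of the
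largest $\gamma$-clique compatible with these moments. Below $s_r$ we can hide a
$\gamma$-clique from all trees with at most $2r+3$ edges.

{\bf Scope.} The configuration model is the one in which the detection algorithm
of \cite{MdR20} is analyzed. We do not claim the staircase for the simple model,
where it remains open. Our lower bounds concern the number of uniform samples, and
not the space of general streaming algorithms.

{\bf Plan of the paper.} Section 2 reviews earlier work and defines the
thresholds. Section 3 builds graphs which contain a $\gamma$-clique and have nearly
the tree counts of the random graph. Section 4 presents the algorithms, and
Section 5 the lower bounds. Section 6 estimates the thresholds for cliques.

\section{Preliminaries}

The parameters $\gamma,\delta,\eps,r,j$ and all trees are fixed, and $n$ is large.
We omit roundings of $s$ and $k$. The notation $\tO$ hides a fixed power of
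$\log n$. \emph{Almost surely} means with probability $1-o(1)$, uniformly over the
inputs considered.

\subsection{Sampling and dense subgraphs}

Uniform samples of $\tO(n)$ edges approximate the densest subgraph of any graph
\cite{EHW15}. For Definition~\ref{def:problem}, the best earlier bound that we know
is that of \cite{MdR20}. The $\Omega(\sqrt n)$ space lower bound stated there has
worst-case No instances, so it does not conflict with our results. Streaming
algorithms which may choose the edges they keep can separate large cliques from
small ones in much less space \cite{HSSW12,BLSVY15}. Planted communities in fully
observed inhomogeneous graphs are studied in \cite{BCHV19,JKTZ23}.

Exponents of the form $1-1/j$ come from the birthday paradox. The closest results
are due to Fei \cite{F26}: on $N$ nodes, $\Theta(N^{1-1/j})$ edge samples test
whether a distribution of edges is free of a given tree with $j$ edges, and
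$\Theta(N^{2/3})$ labeled samples test whether a graph is a clique. In our problem
both kinds of input contain many copies of every small tree, and the difficulty is
to find which $j$ governs a given $s$.

We use several known ideas. Moments are estimated from small patterns in a sample
in \cite{KV17,KO17}. Lower bounds by matching moments and Poisson approximation
appear in \cite{RRSS09,V11}, and by matching subgraph counts in \cite{KW18}. Tree
counts characterize iterated degree statistics \cite{D10,DGR18}. Dan \cite{D26}
shows that tree statistics miss degree-preserving perturbations of a regular
graphon, and notes that the path with three edges can detect such perturbations of
an irregular one.

\subsection{Zipf graphs}

The \emph{level} of a node is $x_v=d_v/D\in(0,1]$. Let $\nu$ be the measure on
$[0,1]$ with density $x^2\lfloor x^{-2}\rfloor$. This density lies between $1/2$
and $1$, and the total mass is $\sum_{i\ge1}\int_0^{1/\sqrt i}x^2dx=\beta$. By
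Riemann sums,
\[
\nu_n:=\frac1D\sum_vx_v^2\,\delta_{x_v}\longrightarrow\nu\quad\text{weakly}.
\]
In particular $\sum_vd_v^2\sim\beta D^3$. The $a$-th moment of the level of a
random stub is $\mu_a=M^{-1}\sum_vd_vx_v^a$. Thus $\mu_0=1$ and
\begin{equation}\label{eq:mu}
\mu_a=\frac1L\int x^{a-1}d\nu_n=\Theta(1/L)\qquad(a\ge1).
\end{equation}

Call a node \emph{light} if its degree is at most $\ell=3\sqrt D$, and
\emph{heavy} otherwise. Each degree contributes at most $1$ to $\sum_v x_v^2$, so
$\sum_{v\text{ light}}x_v^2\le\ell$.

\begin{lemma}\label{lem:complete}
The heavy nodes carry at most $M/2$ stubs. Any simple graph on the heavy nodes in
which each $v$ has degree at most $d_v$ extends to a Zipf graph, by adding edges
that have a light endpoint.
\end{lemma}
\begin{proof}
There are at least $D^2\ln\ell-O(D)$ light stubs and at most
$D^2(\ln(D/\ell)+1/\ell)$ heavy stubs. The difference is at least
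$(\ln9-o(1))D^2\ge2D^2$. Take the heavy nodes in turn, and join the free stubs of
each to distinct light nodes. This is possible, since at least $2D^2$ light stubs
are always free, on at least $2D^2/\ell\ge D$ nodes.

The remaining degrees are at most $\ell$ and have an even sum, which is at least
$2\ell^2$. They satisfy the Erd\H os--Gallai conditions \cite{EG60},
$\sum_{i\le t}d_i\le t(t-1)+\sum_{i>t}\min(d_i,t)$. Indeed, for $t>\ell$ the first
term on the right suffices. For $t\le\ell$ the second is at least
$(t/\ell)(2\ell^2-t\ell)\ge t\ell$. So a simple graph on the light nodes realizes
these degrees.
\end{proof}

\subsection{Counting trees}

Let $A$ be the adjacency matrix of a multigraph $G$, where a loop counts twice. For
a tree $T$, let
\[
\hom(T,G)=\sum_{\phi:V(T)\to V(G)}\ \prod_{tt'\in E(T)}A_{\phi(t)\phi(t')}.
\]
Let $\inj(T,G)$ be the same sum over injective maps. It equals $\aut(T)$ times the
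number of copies of $T$ in $G$. A Zipf multigraph is \emph{tame} if it has at most
$D$ loops and all its multiplicities are at most $\log n$. Simple graphs are tame.

\begin{lemma}\label{lem:count}
Let $G$ be a tame Zipf multigraph and $T$ a tree with $e\ge1$ edges. Then
$\hom(T,G)-\inj(T,G)=\tO(D^e)$. If $e\ge2$, then $\hom(T,G)=O(D^{e+1})$, and $G$ has
$O(D^{e+1})$ connected sets of $e$ edges.
\end{lemma}
\begin{proof}
For $e\ge2$, choose two adjacent edges in $O(\sum_vd_v^2)=O(D^3)$ ways, and each
further edge in $O(D)$ ways. For the first statement, embed $T$ edge by edge. There
are $M$ choices for the first edge and at most $D$ for each later one. In a
non-injective map, either the first edge is a loop, which leaves at most $2D$
choices for it, or a later edge returns to a node already used, which leaves
$O(\log n)$ choices for that edge.
\end{proof}

\begin{lemma}\label{lem:var}
Let $\mathcal F$ be a family of sets of $e$ edges in a graph with $m'$ edges, and let
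$N_f$ count the ordered pairs of members that share exactly $f$ edges. Let $X$ count
the members contained in a Reservoir of size $k\to\infty$, and let $p=k/m'$. Then
$\E X=p_e|\mathcal F|$, where $p_e=\binom ke/\binom{m'}e\sim p^e$, and
$\Var X\le\sum_{f=1}^eN_f\,p^{2e-f}$.
\end{lemma}
\begin{proof}
Disjoint members have covariance $p_{2e}-p_e^2\le0$. Members that share $f$ edges
have covariance at most $p_{2e-f}\le p^{2e-f}$.
\end{proof}

We also use the inequality of Blakley and Roy \cite{BR65}: a graph with $s$ nodes
and average degree $\bar d$ has at least $s\bar d^{\,3}$ walks with three edges.

\subsection{Patterns and thresholds}\label{sec:patterns}

Let $\Pol_r$ be the space of real polynomials of degree less than $r$, and
$\Pol_r^+$ the cone of those that are nonnegative on $[0,1]$. By equivalence of
norms, the coefficients of $Q\in\Pol_r^+$ are $O(\int Q\,d\nu)$.

\begin{definition}\label{def:pattern}
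Let $r\ge1$. An \emph{$r$-pattern} is a finite list of classes $i$, with levels
$y_i\in(0,1]$, sizes $z_i>0$ and symmetric densities $U_{il}\in[0,1]$, such that
$\sum_{i,l}U_{il}z_iz_l\ge\gamma(\sum_iz_i)^2$ and
\begin{equation}\label{eq:pattern}
\sum_lU_{il}\,z_l\,y_lQ(y_l)\le y_i\int Q\,d\nu
\qquad\text{for all $i$ and all }Q\in\Pol_r^+.
\end{equation}
Its size is $\sum_iz_i$. Let $\sigma_r$ be the supremum of the sizes of
$r$-patterns. This sequence is nonincreasing, and $\sigma_\infty$ denotes its limit.
\end{definition}

A pattern describes a $\gamma$-clique with $z_iD/L$ nodes at level $y_i$.
Condition~\eqref{eq:pattern} says that the sum of $xQ(x)$ over the neighbors inside
the $\gamma$-clique is at most its value over all the neighbors in the random graph.

\begin{lemma}\label{lem:sigma1}
$\sigma_1=\sigma_2=\beta/\gamma$.
\end{lemma}
\begin{proof}
For a pattern of size $z$, condition \eqref{eq:pattern} with $Q=1$ gives
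\[
\gamma z^2\le\sum_{i,l}U_{il}z_iz_l\cdot\tfrac12\Big(\frac{y_l}{y_i}+\frac{y_i}{y_l}\Big)
\le\beta z .
\]
Conversely, a single class of level $\beta^{-1}\int x\,d\nu$, size $\beta/\gamma$
and density $\gamma$ is a $2$-pattern.
\end{proof}

\section{Graphs with and without a hidden very dense subgraph}

For a node $v$, let $Y_a(v)=\sum_uA_{vu}x_u^a$. Note that $Y_0(v)=d_v$.

\begin{definition}
Let $r\ge0$. A tame Zipf multigraph (more precisely, a sequence of them) is
\emph{$r$-balanced} if
\begin{align}
Y_a(v)&=\mu_ad_v+\tO(\sqrt D)\qquad\text{uniformly in $v$, for }1\le a\le r,
 \label{eq:B1}\\
\sum_{u,v}A_{uv}(x_ux_v)^{r+1}&=M\mu_{r+1}^2+\tO(D^{3/2}).\label{eq:B2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:balanced}
If $G$ is $r$-balanced and $T$ is a tree with $1\le e\le2r+3$ edges, then
\[
\hom(T,G)=MD^{e-1}\prod_{t\in V(T)}\mu_{\deg(t)-1}+\tO(D^{e+1/2}).
\]
\end{lemma}
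\begin{proof}
We use induction on $e$. For a star the formula is exact. Any other tree has two
internal nodes $t,t'$, each with exactly one neighbor that is not a leaf. Say that
they carry $a$ and $a'$ leaves, with $1\le a\le a'$. Then $e\ge a+a'+1$, with
equality only if $t,t'$ are adjacent.

If $a\ge r+1$, then $t,t'$ are adjacent and $a=a'=r+1$. The formula is then
\eqref{eq:B2} multiplied by $D^{2r+2}$.

Suppose that $a\le r$. Let $T_1$ be $T$ without the leaves at $t$, and let $T_2$ be
$T_1$ without $t$. If the internal neighbor of $t$ is mapped to $v$, then summing
over the images of $t$ and its leaves gives the factor $D^aY_a(v)$. By
\eqref{eq:B1},
\[
\hom(T,G)=D^a\mu_a\hom(T_1,G)+\tO(D^{a+1/2})\hom(T_2,G).
\]
The tree $T_2$ has $e-a-1\ge1$ edges, so $\hom(T_2,G)=\tO(D^{e-a})$. We conclude by
applying the induction hypothesis to $T_1$.
\end{proof}

\subsection{The configuration model}

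\begin{lemma}\label{lem:null}
Fix $r\ge0$. Almost surely, the configuration model is tame and satisfies
$Y_a(v)=\mu_ad_v+O(\sqrt{d_v}\log n)$ for all $v$ and $1\le a\le r+1$. In particular
it is $r$-balanced.
\end{lemma}
\begin{proof}
The expected number of loops is $O(\sum_vd_v^2/M)=O(D/L)$. For
$t=\lceil\log n\rceil$, two given nodes, possibly equal, are joined by at least $t$
edges with probability at most $(D^2/(M-2t))^t/t!=o(n^{-2})$. Hence the graph is
almost surely tame.

Fix $v$ and reveal the partners of its stubs in turn. There are at most $d_v$ steps.
At each step the partner is uniform among all but at most $2D$ stubs, so the $a$-th
power of its level has conditional mean $\mu_a+O(D/M)$. By Azuma's inequality, the
sum of the deviations from these means is at most $\sqrt{d_v}\log n$, except with
probability $\exp(-\Omega(\log^2n))$. A step that creates a loop uses two stubs of
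$v$. In a tame graph these steps change the estimate by $O(\log n)$. A union bound
over $v$ gives the claim on $Y_a$.

To get \eqref{eq:B2}, multiply the estimate of $Y_{r+1}(v)$ by $x_v^{r+1}$, sum over
$v$, and use $\sum_vx_v=DL$.
\end{proof}

\subsection{Balanced graphs with a very dense subgraph}

\begin{theorem}\label{thm:hide}
Fix $r\ge0$ and $0<\eps<1$. There are $r$-balanced Zipf graphs with a
$\gamma$-clique of size at least $(1-\eps)s_r$.
\end{theorem}

We first reduce the problem to finding a matrix of edge probabilities.

\begin{lemma}\label{lem:round}
Let $S$ be a set of heavy nodes with $|S|\to\infty$, and fix $\eta>0$. Let $W$ be a
symmetric matrix indexed by all the nodes, with entries in $[0,1]$, such that:
\begin{enumerate}
\item[(W1)] $W_{uv}=O(x_ux_v/L)$ unless both $u$ and $v$ are in $S$;
\item[(W2)] $\sum_{u\text{ heavy}}W_{vu}\le(1-\eta)d_v$ for each heavy $v$;
\item[(W3)] $\sum_uW_{vu}x_u^a=\mu_ad_v$ for all $v$ and $1\le a\le r$, and
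$\sum_{u,v}W_{uv}(x_ux_v)^{r+1}=M\mu_{r+1}^2$;
\item[(W4)] on $S\times S$, either $W=1$ or the average of $W$ is at least
$\gamma+\eta$.
\end{enumerate}
Then $S$ is a $\gamma$-clique of some $r$-balanced Zipf graph.
\end{lemma}
\begin{proof}
Join distinct heavy nodes $u,v$ independently with probability $W_{uv}$. The
following events hold almost surely. By Bernstein's inequality, (W2) and
$d_v>\sqrt D$, each heavy $v$ has degree at most $d_v$, and each $Y_a(v)$ with
$a\le r$ is within $\sqrt D\log n$ of its mean. By Chebyshev's inequality, $S$ is a
$\gamma$-clique, and the left side of \eqref{eq:B2}, whose variance is $O(M)$, is
within $D^{3/2}$ of its mean. Fix such an outcome.

These means are the sums in (W3), without the diagonal terms and the terms that
involve a light node. By (W1) and $\sum_{u\text{ light}}x_u^2\le\ell$, the missing
terms total $O(\sqrt D)$ in \eqref{eq:B1} and $O(D^{3/2})$ in \eqref{eq:B2}.

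Now complete the graph by Lemma~\ref{lem:complete}. A light node has level at most
$\ell/D$. So the new edges add at most $\ell$ to $Y_a(v)$ for a heavy $v$, and at
most $M\ell/D=\tO(D^{3/2})$ to the left side of \eqref{eq:B2}. For a light $v$, both
$Y_a(v)$ and $\mu_ad_v$ are at most $\ell$.
\end{proof}

We write $\bar S$ for the complement of $S$, and $W^0_{uv}=d_ud_v/M=x_ux_v/L$. The
matrix $W^0$ satisfies (W3) for every $r$. By Lemma~\ref{lem:complete},
$\sum_{u\text{ heavy}}W^0_{vu}\le d_v/2$.

\begin{proof}[Proof of Theorem~\ref{thm:hide} for $r=0$]
Let $s=(1-\eps)s_0$, let $\eta$ be small, and let $\gamma'=\min(1,\gamma+\eta)$.
Choose a set $S$ of $s$ nodes with degrees between $(1+2\eta)\gamma's$ and
$(1+3\eta)\gamma's$. There are enough such nodes, since each of these $\Omega(s)$
degrees is held by $\Omega(\sqrt L)$ nodes. Put $W=\gamma'$ on $S\times S$, $W=0$
between $S$ and $\bar S$, and $W=\chi W^0$ on $\bar S\times\bar S$.

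Condition (W3) asks that $\sum W_{uv}x_ux_v$ equal $M\mu_1^2\sim\beta^2D^2/L$. If
$\eta$ is small enough, the block $S\times S$ contributes at most
\[
(1+3\eta)^2\gamma'^3s^4/D^2\le(1-\eps)\beta^2D^2/L .
\]
The block $\bar S\times\bar S$ contributes $\chi(1+o(1))\beta^2D^2/L$. So (W3) holds
for some $0\le\chi\le1+o(1)$. Conditions (W1), (W2) and (W4) are then immediate, and
Lemma~\ref{lem:round} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide} for $r\ge1$]
We place a pattern on $S$, then correct the moments at the nodes of $S$, and finally
at the other nodes.

\emph{Step 1: a pattern with slack.} Take an $r$-pattern of size greater than
$(1-\eps/2)\sigma_r$. Multiply the $z_i$ by $1-\eps/4$ and replace $U_{il}$ by
$U_{il}+t(1-U_{il})$. The second change adds $O(t)\,y_i\int Q\,d\nu$ to the left side
of \eqref{eq:pattern}. Hence for a small fixed $t>0$, each linear form
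\[
\Lambda_i(Q)=\int Q\,d\nu-\frac1{y_i}\sum_lU_{il}z_ly_lQ(y_l)
\]
is positive on $\Pol_r^+\setminus\{0\}$. The size still exceeds $(1-\eps)\sigma_r$.
Either $U=1$ everywhere, or the average density is now strictly greater than
$\gamma$.

We represent $\Lambda_i$ by a density, with the usual maximum entropy argument. The
convex function $P\mapsto\int x\exp(P(x))\,d\nu-\Lambda_i(P)$ on $\Pol_r$ tends to
infinity along every ray from $0$. Indeed, if $P$ is positive somewhere on $[0,1]$
the integral grows exponentially, and otherwise $\Lambda_i(-P)>0$. So it has a
minimizer $P_i$. The gradient vanishes there, which means that
\begin{equation}\label{eq:entropy}
\Lambda_i(Q)=\int Q(x)\,x\exp(P_i(x))\,d\nu\qquad(Q\in\Pol_r).
\end{equation}

\emph{Step 2: the rows of $S$.} Every degree up to $D$ occurs. So we can choose
disjoint sets $S_i$ of $\lfloor z_iD/L\rfloor$ nodes with levels $y_i+O(1/L)$. Let
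$S$ be their union. As $|S|=o(D)$, the measure
$\bar\nu=D^{-1}\sum_{u\in\bar S}x_u^2\delta_{x_u}$ converges weakly to $\nu$. Put
$W=U_{il}$ on $S_i\times S_l$. For $v\in S_i$ and $u\in\bar S$, put
\[
W_{vu}=W_{uv}=\frac{x_vx_u^2}L\big(\exp(P_i(x_u))+E_v(x_u)\big),
\]
where $E_v\in\Pol_r$ is to be chosen. Let $\Delta=W-W^0$. We want
\begin{equation}\label{eq:row}
\sum_u\Delta_{vu}\,x_uQ(x_u)=0\qquad\text{for all }Q\in\Pol_r .
\end{equation}
For $v\in S_i$, after division by $x_vD/L$, this reads
\[
\int xE_vQ\,d\bar\nu=\int Q\,d\nu_n-\frac{L}{Dx_v}\sum_{u\in S}W_{vu}x_uQ(x_u)
-\int Q\,x\exp(P_i)\,d\bar\nu .
\]
By \eqref{eq:entropy}, the right side is a linear form in $Q$ of norm $o(1)$,
uniformly in $v$. The bilinear form on the left converges to a positive definite
form on $\Pol_r$. So there is a solution $E_v$ with coefficients $o(1)$, and the
entries $W_{vu}$ are nonnegative.

\emph{Step 3: the rows of $\bar S$.} For functions on $\bar S$, let
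$\langle f,g\rangle=D^{-1}\sum_{u\in\bar S}x_u^2f(u)g(u)$. Let
$\varphi_0,\dots,\varphi_r$ be the orthonormal polynomials of $\bar\nu$. Their
coefficients are bounded, since $\bar\nu\to\nu$. Write $\varphi_a(u)$ for
$\varphi_a(x_u)$, and let $f_a(u)=x_u\varphi_a(u)$ for every node $u$. For
$0\le a,b<r$ and $u\in\bar S$, define
\[
\psi_b(u)=-\frac L{Dx_u}\sum_{v\in S}\Delta_{uv}f_b(v),\qquad
c_{ab}=\langle\varphi_a,\psi_b\rangle .
\]
Both are $O(1/L)$, because $\Delta_{uv}=O(x_u/L)$ in this sum. By \eqref{eq:row} for
the nodes of $S$,
\[
c_{ab}=-\frac L{D^2}\sum_{u\in\bar S,\,v\in S}f_a(u)\Delta_{uv}f_b(v)
=\frac L{D^2}\sum_{u,v\in S}f_a(u)\Delta_{uv}f_b(v),
\]
so $c_{ab}=c_{ba}$. For $u,w\in\bar S$, put $W_{uw}=W^0_{uw}(1+Z(u,w))$, where
\[
Z(u,w)=\sum_{b<r}\big(\psi_b(u)\varphi_b(w)+\varphi_b(u)\psi_b(w)\big)
-\sum_{a,b<r}c_{ab}\varphi_a(u)\varphi_b(w)+\chi\,\varphi_r(u)\varphi_r(w).
\]
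As $c$ is symmetric, $Z$ is symmetric and
$\langle Z(u,\cdot),\varphi_b\rangle=\psi_b(u)$ for $b<r$. Therefore
\[
\sum_{w\in\bar S}\Delta_{uw}f_b(w)=\frac{Dx_u}L\,\psi_b(u)
=-\sum_{v\in S}\Delta_{uv}f_b(v),
\]
and \eqref{eq:row} now holds at every node, whatever the value of $\chi$.

In $f_r^{\top}\Delta f_r$, the block $\bar S\times\bar S$ contributes exactly
$\chi D^2/L$, and the other blocks contribute $O(D^2/L^2)$. Choose $\chi=O(1/L)$ so
that $f_r^\top\Delta f_r=0$. The vector $(x_u^{r+1})_u$ is a combination of
$f_0,\dots,f_r$, and $\Delta f_b=0$ for $b<r$. So the quadratic form $\Delta$
vanishes on this vector. Together with \eqref{eq:row}, this gives (W3).

Since $Z=O(1/L)$, all entries are in $[0,1]$ and (W1) holds. The row of a node
$v\in S$ has sum $O(D/L)=o(d_v)$. The heavy part of the row of a node $u\in\bar S$
has sum at most $(1/2+o(1))d_u$. This gives (W2), and Step 1 gives (W4). We conclude
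by Lemma~\ref{lem:round}.
\end{proof}

\section{Detection without a giant component}

\subsection{Analysis for subgraphs of size $\delta\sqrt n$}

\begin{quote}
{\bf Algorithm \textsc{Path}$(C)$}\\
$\bullet$ Keep a Reservoir $R$ of size $k=Cn^{1/3}\log n$.\\
$\bullet$ Accept iff $R$ contains a path with three edges.
\end{quote}

\begin{theorem}\label{thm:path}
For all $\gamma,\delta,\eps>0$ there is a constant $C$ with the following property.
Algorithm \textsc{Path}$(C)$ accepts, with probability at least $1-\eps$, every
simple graph that has at most $m$ edges and a $\gamma$-clique of size
$\delta\sqrt n$. It rejects almost surely in the configuration model and in the
simple model.
\end{theorem}
\begin{proof}
Let $S$ be a $\gamma$-clique of size $s=\delta\sqrt n$. It contains at least
$s\gamma^3(s-1)^3$ walks with three edges, of which $O(s^3)$ are not paths. Apply
Lemma~\ref{lem:var} to the $\Theta(s^4)$ paths with three edges in $S$. We have
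$N_f=O(s^{7-f})$ and $p\ge k/m=\Omega(Cn^{-2/3})$. Hence
\[
\Pr[X=0]\le\frac{\Var X}{(\E X)^2}=O\Big(\sum_{f=1}^3\frac1{s^{f+1}p^f}\Big)
=O(C^{-3})+o(1).
\]

In both random models, a given path $uvwz$ is present $O(d_ud_v^2d_w^2d_z/M^3)$
times in expectation. For the configuration model, count the choices of stubs. For
the simple model, we use the standard switching \cite{McK81}. Condition on a set $F$
of at most two edges, and consider a graph that also contains $uv\notin F$. There are
$M-O(D^2)$ oriented edges $ab\notin F$, disjoint from $uv$, such that $ua$ and $vb$
are not edges. Replace $uv,ab$ by $ua,vb$. The new graph contains $F$ and arises in
at most $d_ud_v$ ways. So $uv$ has conditional probability $O(d_ud_v/M)$, and we
apply this bound three times.

Summing over $u,v,w,z$, the expected number of paths with three edges is
$O((\sum_vd_v^2)^2/M)=O(D^4/L)$. Each is in $R$ with probability at most
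$(k/m)^3=O(D^{-4})$. The algorithm thus accepts with probability $O(1/L)$.
\end{proof}

\subsection{Analysis for smaller subgraphs}

Let $T_{a,b}$ be the path with two edges, with $a$ new leaves attached at one end and
$b$ at the other. Then $\hom(T_{a,b},G)=D^{a+b}\sum_vY_a(v)Y_b(v)$. We measure the
imbalance of $G$ by
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi_r(G)&=\sum_{a=1}^r\sum_v\big(Y_a(v)-\mu_ad_v\big)^2\\
&=\sum_{a=1}^r\Big(\frac{\hom(T_{a,a},G)}{D^{2a}}
-2\mu_a\frac{\hom(T_{a,0},G)}{D^a}+\mu_a^2\hom(T_{0,0},G)\Big).
\end{split}
\end{equation}
Only trees with at most $2r+2$ edges are involved.

\begin{quote}
{\bf Algorithm \textsc{Trees}$(j)$}, for $j=3$ or $j=2r+2\ge4$, with margin $\eps$\\
$\bullet$ Keep a Reservoir $R$ of size
$k=D^{1-1/j}L^8=\Theta(n^{\frac12-\frac1{2j}}\log^8n)$.\\
$\bullet$ For a tree $T$ with $e$ edges, estimate $\hom(T,G)$ by
$\widehat h(T)=\inj(T,R)/p_e$.\\
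$\bullet$ If $j=3$, accept iff $\widehat h(T_{1,0})>(1+\eps)\beta^2D^4/L$.\\
$\bullet$ If $j=2r+2$, substitute the estimates in \eqref{eq:Phi}, and accept iff the
result exceeds $D^3/L^{12}$.
\end{quote}

\begin{theorem}\label{thm:trees}
Fix $\eps>0$ and $r\ge1$. Against the configuration model, the $(\gamma,s)$ problem
is solved with error $o(1)$ by \textsc{Trees}$(3)$ if $s\ge(1+\eps)s_0$, and by
\textsc{Trees}$(2r+2)$ if $s\ge(1+\eps)s_r$.
\end{theorem}

The proof needs two lemmas: the estimates are accurate, and a large $\gamma$-clique
forces an imbalance.

\begin{lemma}\label{lem:estimate}
Let $G$ be a tame Zipf multigraph and $T$ a tree with $2\le e\le j$ edges. Almost
surely, $\widehat h(T)=\hom(T,G)+o(D^{e+1}L^{-3j})$.
\end{lemma}
\begin{proof}
The mean of $\widehat h(T)$ is $\inj(T,G)=\hom(T,G)+\tO(D^e)$. Two copies of $T$ that
share $f\ge1$ edges form a connected set of $2e-f$ edges. So $N_f=O(D^{2e-f+1})$ by
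Lemma~\ref{lem:count}. With $p=k/m$ we have $pD=2D^{-1/j}L^7<1$, and
Lemma~\ref{lem:var} gives
\[
\Var\widehat h(T)=O\big(D^{2e+1}(pD)^{-j}\big)=O(D^{2e+2}L^{-7j}).
\]
Chebyshev's inequality concludes.
\end{proof}

\begin{lemma}\label{lem:imbalance}
For large $n$, every Zipf graph $G$ with a $\gamma$-clique of size at least
$(1+\eps)s_r$ has $\Phi_r(G)>2D^3/L^{12}$.
\end{lemma}
\begin{proof}
Suppose not, and let $S$ be a $\gamma$-clique of size $s=(1+\eps)s_r$. We build an
$r$-pattern with one class per node. Remove from $S$ each $v$ such that
$|Y_a(v)-\mu_ad_v|>D/L^4$ for some $1\le a\le r$. At most $2D/L^4$ nodes are removed.
The remaining set $S'$ thus satisfies
$\sum_{u,v\in S'}A_{uv}\ge(\gamma-O(L^{-3}))|S'|^2$.

If $\gamma=1$, let $U=1$ on $S'\times S'$, which differs from $A$ only on the
diagonal. If $\gamma<1$, let $U_{uv}=A_{uv}+t(1-A_{uv})$, where $t=O(L^{-3})$ is
chosen so that $U$ has average at least $\gamma$. In both cases $U\ge A$ on
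$S'\times S'$, and each row of $U-A$ has sum $O(D/L^4)$. Give $v$ the level
$y_v=\max(x_v,L^{-2})$.

Take $Q\in\Pol_r^+$ with $\int Q\,d\nu=1$. Its coefficients are bounded, so $xQ(x)$
is nonnegative, bounded and Lipschitz on $[0,1]$, uniformly in $Q$. For $v\in S'$,
using \eqref{eq:mu},
\begin{align*}
\sum_{u\in S'}U_{vu}\,y_uQ(y_u)
&\le\sum_uA_{vu}\,x_uQ(x_u)+O(d_v/L^2)+O(D/L^4)\\
&\le\frac{d_v}L\int Q\,d\nu_n+O(d_v/L^2)+O(D/L^4)\ \le\ (1+o(1))\,y_v\frac DL .
\end{align*}
The last step uses $d_v\le y_vD$ and $L^{-2}\le y_v$, and it is uniform in $v$ and
$Q$. So equal sizes $z_v=(1-o(1))L/D$ satisfy \eqref{eq:pattern}. We obtain an
$r$-pattern of size $(1+\eps-o(1))\sigma_r>\sigma_r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
The tree $T_{1,0}$ is the path with three edges. In the configuration model,
Lemmas~\ref{lem:balanced} and~\ref{lem:null} give $\hom(T_{1,0},G)\sim\beta^2D^4/L$
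almost surely. A Yes instance with $s\ge(1+\eps)s_0$ has
\[
\hom(T_{1,0},G)\ge s\gamma^3(s-1)^3\ge\big((1+\eps)^4-o(1)\big)\beta^2D^4/L .
\]
By Lemma~\ref{lem:estimate}, \textsc{Trees}$(3)$ separates the two cases.

For $j=2r+2$, Lemma~\ref{lem:estimate} estimates $\Phi_r(G)$ within $o(D^3/L^{12})$.
In the configuration model, Lemma~\ref{lem:null} gives
$\Phi_r(G)=O(M\log^2n)=\tO(D^2)$ almost surely, so the algorithm rejects. It accepts
Yes instances by Lemma~\ref{lem:imbalance}.
\end{proof}

\subsection{Analysis below all the thresholds}

For the last range we use an exhaustive search in a larger Reservoir.

\begin{theorem}\label{thm:scan}
If $s=\Theta(D/L)$, a Reservoir algorithm of size $DL^4$ solves the $(\gamma,s)$
problem against the configuration model with error $o(1)$.
\end{theorem}
\begin{proof}
Let $p=k/m=2L^3/D$ and $t=\lceil\gamma ps^2/4\rceil=\Theta(sL^2)$. Accept iff some
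set of $s$ nodes contains $t$ distinct pairs that are adjacent in $R$. The number of
sampled edges in a $\gamma$-clique is hypergeometric with mean at least $(2-o(1))t$.
So Yes instances are almost surely accepted. In the configuration model, $t\le M/4$
given pairs are all adjacent in $R$ with probability at most
$(pD^2/(M-2t))^t\le(2p/L)^t$. The probability of acceptance is therefore at most
\[
n^s\binom{\lfloor s^2/2\rfloor}t\Big(\frac{2p}L\Big)^t
\le n^s\Big(\frac{12}{\gamma L}\Big)^t=o(1).\qedhere
\]
\end{proof}

With $p=1$, the same bound shows that the configuration model almost surely has no
$\gamma$-clique of size $\Omega(D/L)$. It is thus a true No instance in all our
ranges.

\section{Lower bounds on the size of the Reservoir}

\begin{theorem}\label{thm:lower}
Every Reservoir algorithm of size $k$ for the $(\gamma,s)$ problem has error at least
$1/2-o(1)$ in each of the following cases:
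\begin{enumerate}
\item $k=o(n^{1/3}\log n)$, against either model, whenever Yes instances exist;
\item $k=o(n^{\frac12-\frac1{4r+8}}\log n)$ and $s\le(1-\eps)s_r$, against the
configuration model, for fixed $r\ge0$ and $\eps>0$.
\end{enumerate}
\end{theorem}

If $s\le(1-\eps)s_\infty$, the second case applies for every $r$, and the size must
be $n^{1/2-o(1)}$. The theorem follows from the next lemma, which says that a small
Reservoir reveals only approximate tree counts.

\begin{lemma}\label{lem:census}
Fix $j\ge3$. Let $G,G'$ be tame Zipf multigraphs such that, for every tree $T$ with
$1\le e<j$ edges,
\[
\hom(T,G)\ge\frac{D^{e+1}}{\log^{O(1)}n}\qquad\text{and}\qquad
\hom(T,G')=\hom(T,G)+\tO(D^{e+1/2}).
\]
Rename the nodes of each graph uniformly at random. If $k=o(D^{1-1/j}L)$, the two
Reservoirs of size $k$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
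Let $G$ be drawn from the random model. In the first case, let $G'$ be any Yes
instance and $j=3$. The two trees with fewer than three edges have counts $M$ and
$\sum_vd_v^2$ in both graphs, and $G$ is almost surely tame. In the second case, take
$G'$ from Theorem~\ref{thm:hide} and $j=2r+4$. Then $G$ is almost surely $r$-balanced
by Lemma~\ref{lem:null}, and we use Lemma~\ref{lem:balanced} and \eqref{eq:mu}.

In both cases Lemma~\ref{lem:census} applies, uniformly in $G$ outside an event of
probability $o(1)$. So any algorithm accepts the random model and a randomly renamed
$G'$ with probabilities that differ by $o(1)$. Every renaming of $G'$ is a Yes
instance, and the result follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:census}]
A Reservoir can be subsampled, so we may assume $k\ge D^{1-1/j}$. Keep each edge
independently with probability $p=2k/m$. Almost surely at least $k$ edges are kept,
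and $k$ of them chosen uniformly form a Reservoir. It thus suffices to compare these
independent samples. As the names are random, it suffices to compare their
isomorphism types. Let $\theta=pD$, so that
\[
\theta\ge D^{-1/j}/L\qquad\text{and}\qquad D\theta^j=o(1).
\]

\emph{Step 1: the sample is a forest of small trees.} By Lemma~\ref{lem:count}, the
sample contains $O(D\theta^j)=o(1)$ connected sets of $j$ edges in expectation. A tame
graph has $\tO(D^q)$ cycles of length $q$, including $q=1$ and $q=2$. So the sample
contains $\tO(\theta)=o(1)$ cycles of length less than $j$ in expectation. Almost
surely, its type is therefore determined by the vector $X=(X_T)$, where $T$ ranges
over the trees with $1$ to $j-1$ edges and $X_T$ counts the components isomorphic to
$T$. Let $\lambda_T=\E X_T$.

\emph{Step 2: the means are close.} Let $T$ have $e$ edges. By tameness, a copy
$\alpha$ of $T$ is touched by $\sum_{v\in\alpha}d_v-O(\log n)$ other edges. It is
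therefore a component of the sample with probability
\[
q_\alpha=p^e\exp\Big(-p\sum_{v\in\alpha}d_v\Big)\big(1+O(p\log n)\big).
\]
In particular $\lambda_T$ is within a polylogarithmic factor of $D\theta^e$, which is
at least $D^{1/j}/L^j$. Hence $\lambda_T\to\infty$.

We sum over $\alpha$, add the non-injective maps by Lemma~\ref{lem:count}, and expand
the exponential:
\[
\aut(T)\,\lambda_T=p^e\sum_{i=0}^{j-e-1}\frac{(-p)^i}{i!}B_i
+O(p^jB_{j-e})+\tO(\theta^e),
\]
where
\[
B_i=\sum_{\phi:V(T)\to V(G)}\Big(\sum_{t\in V(T)}d_{\phi(t)}\Big)^i
\prod_{tt'\in E(T)}A_{\phi(t)\phi(t')}.
\]
Multiplying by $d_{\phi(t)}$ amounts to attaching a leaf at $t$. So $B_i$ is a sum of
$(e+1)^i$ homomorphism counts of trees with $e+i$ edges. It follows that
$p^jB_{j-e}=O(D\theta^j)=o(1)$. By hypothesis, the corresponding mean $\lambda'_T$ for
$G'$ satisfies
\[
|\lambda_T-\lambda'_T|=\tO(\sqrt D\,\theta^e)+o(1)=o\big(\sqrt{\lambda_T}\big).
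\]
By Pinsker's inequality, Poisson laws with means $\lambda$ and $\lambda'$ are at
distance at most $|\lambda-\lambda'|/\sqrt\lambda$. It remains to show, for each of
the two graphs, that $X$ is at distance $o(1)$ from a vector $\Pi$ of independent
Poisson variables with the same means.

\emph{Step 3: Poisson approximation.} We use Barbour's generator form of Stein's
method \cite{B88}, and recall the derivation of the estimate that we need. Let
$\mathbf e_T$ be the unit vectors, and let $\nabla_Th(w)=h(w+\mathbf e_T)-h(w)$.
Consider the process $N_w(t)$ started at $w$, in which particles of type $T$ arrive at
rate $\lambda_T$ and each particle dies at rate $1$. Its stationary law is that of
$\Pi$. For a function $f$ with values in $\{0,1\}$, the function
$h(w)=-\int_0^\infty\big(\E f(N_w(t))-\E f(\Pi)\big)dt$ solves
\begin{equation}\label{eq:stein}
f(w)-\E f(\Pi)=\sum_T\big(\lambda_T\nabla_Th(w)-w_T\nabla_Th(w-\mathbf e_T)\big).
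\end{equation}
Two extra particles both survive until time $t$ with probability $\exp(-2t)$, so
\[
\nabla_T\nabla_{T'}h(w)=-\int_0^\infty\exp(-2t)\,\E\,\nabla_T\nabla_{T'}f(N_w(t))\,dt .
\]
The vector $N_w(t)$ is the sum of the surviving initial particles and of an
independent Poisson vector with means $(1-\exp(-t))\lambda_T$. The first and second
differences of the Poisson mass function of mean $\lambda$ have $\ell_1$ norms
$O(\lambda^{-1/2})$ and $O(\lambda^{-1})$. By summation by parts, the expectation
above is $O\big(\min\{1,\,1/((1-\exp(-t))\sqrt{\lambda_T\lambda_{T'}})\}\big)$.
Integrating,
\begin{equation}\label{eq:factor}
\sup_w|\nabla_T\nabla_{T'}h(w)|=O\big(\log n/\sqrt{\lambda_T\lambda_{T'}}\big).
\end{equation}

For a copy $\alpha$ of $T$, let $X^\alpha$ be the vector of component counts after all
the edges that touch $\alpha$ are deleted from the sample. Given that $\alpha$ is a
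component, $X-\mathbf e_T$ has the law of $X^\alpha$. Hence \eqref{eq:stein} gives
\[
\E f(X)-\E f(\Pi)=\sum_T\ \sum_{\alpha\text{ copy of }T}
q_\alpha\,\E\big[\nabla_Th(X)-\nabla_Th(X^\alpha)\big].
\]
Let $T'$ have $e'$ edges. A copy of $T'$ counted in exactly one of $X$ and $X^\alpha$
lies in the sample, and it either meets $\alpha$ or is joined to $\alpha$ by a sampled
edge. As degrees are at most $D$, we get $\E|X_{T'}-X^\alpha_{T'}|=O(\theta^{e'})$.
Moving from $X$ to $X^\alpha$ one unit at a time and using \eqref{eq:factor},
\[
|\E f(X)-\E f(\Pi)|
=O\Big(\sum_{T,T'}\frac{\lambda_T\,\theta^{e'}\log n}{\sqrt{\lambda_T\lambda_{T'}}}\Big)
=\sum_{T,T'}\tO\big(\theta^{(e+e')/2}\big)=\tO(\theta)=o(1).\qedhere
\]
\end{proof}

\section{The case of cliques: infinitely many steps}

In this section $\gamma=1$, and $H_q=1+\frac12+\dots+\frac1q$. A pattern for
$\gamma=1$ is a pattern for every $\gamma$, so the next theorem also shows that
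$\sigma_\infty$ is always positive.

\begin{theorem}\label{thm:cliques}
For $\gamma=1$, we have $\sigma_\infty=\sqrt{H_9^3/243}$ and
$\sigma_r-\sigma_\infty=\Theta(1/r)$ as $r\to\infty$. Moreover $\sigma_3<\sigma_2$.
\end{theorem}

The proof is in the spirit of the Chebyshev--Markov--Stieltjes inequalities. It uses
Selberg's majorants \cite[Chapter 1]{M94}: for every interval $I$ of
$\mathbb R/\mathbb Z$ and every $r\ge1$, there is a real trigonometric polynomial
$V\ge\mathbf 1_I$ of degree less than $r$ with $\int_0^1V=|I|+1/r$.

\begin{proof}
For $0<t\le1$, let $g_t(x)=t/x$ on $[t,1]$ and $g_t(x)=0$ on $[0,t)$. Call a measure
$\kappa$ \emph{dominated} if $\int Q\,d\kappa\le\int Q\,d\nu$ for all
$Q\in\Pol_r^+$. We claim that
\begin{equation}\label{eq:moment}
\sigma_r=\sup\Big\{\int g_t\,d\kappa:\ 0<t\le1,\
\kappa\text{ dominated and supported on }[t,1]\Big\}.
\end{equation}
Indeed, a pattern has $U=1$ everywhere. With $t=\min_iy_i$, the measure
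$\kappa=\sum_i(z_iy_i/t)\delta_{y_i}$ is dominated and $\int g_t\,d\kappa=\sum_iz_i$.
Conversely, by Carath\'eodory's theorem, any $\kappa$ on $[t,1]$ can be replaced by a
finitely supported measure on $[t,1]$ with the same integrals of
$1,x,\dots,x^{r-1}$ and $g_t$. The same formula then defines a pattern.

\emph{The value for $\nu$ itself.} We compute
\[
F(t):=\int g_t\,d\nu=t\int_t^1x\lfloor x^{-2}\rfloor dx
=\frac t2\sum_{i\ge1}\max\Big(0,\frac1i-t^2\Big)=\max_{q\ge1}\frac t2(H_q-qt^2).
\]
For a given $q$, the maximum over $t$ is $\sqrt{H_q^3/(27q)}$, at $t^2=H_q/(3q)$. For
$q\ge11$ we have $H_q>3$, so $(H_{q+1}/H_q)^3<\exp(1/(q+1))<(q+1)/q$, and $H_q^3/q$
decreases. Among $q\le11$ the largest value is at $q=9$. (The values at $q=8,9,10$ are
about $2.5095$, $2.5156$ and $2.5127$.) Thus $F$ has maximum $F^*=\sqrt{H_9^3/243}$,
attained at $t^*=\sqrt{H_9/27}$.

\emph{Upper bounds.} Substitute $x=x(y)=\sin^2(\pi y)$ for $y\in[0,1/2]$, so that
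$dx=\pi\sin(2\pi y)\,dy$. A closed interval $J\subseteq[0,1]$ corresponds to an
interval $I\subseteq[0,1/2]$. Let $V$ be its majorant. Then $V(y)+V(-y)=Q(x(y))$ for a
polynomial $Q\in\Pol_r^+$, and $Q\ge\mathbf 1_J$. As $d\nu\le dx\le\pi\,dy$,
\[
\int(Q-\mathbf 1_J)\,d\nu\le\pi\Big(\int_0^1V-|I|\Big)=\frac\pi r .
\]
So a dominated $\kappa$ has $\kappa(J)\le\nu(J)+\pi/r$. The level sets $\{g_t\ge a\}$,
for $0<a\le1$, are closed intervals. Integrating over $a$ gives
$\sigma_r\le F^*+\pi/r$.

For $r=3$, note that $g_t(x)\le1-(x-t)^2$ on $[0,1]$. Hence
$\sigma_3\le\beta-\min_t\int(x-t)^2d\nu<\beta=\sigma_2$.

\emph{Lower bound.} Let $\xi$ be the image under $x(\cdot)$ of the measure
$\sin^2(2\pi y)\,dy$ on $[0,1/2]$. Since $d\nu\ge dx/2$, we have $\xi\le\nu$. Let
$N=2r+2$ and
\[
\xi'=\frac1N\sum_{l=1}^{N/2-1}\sin^2(2\pi l/N)\,\delta_{x(l/N)} .
\]
For $Q\in\Pol_r$, the function $Q(x(y))\sin^2(2\pi y)$ is an even trigonometric
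polynomial of degree less than $N$, which vanishes at $0$ and $1/2$. Its mean over
$[0,1]$ equals its mean over the $N$ points $l/N$. Therefore
$\int Q\,d\xi'=\int Q\,d\xi$. The measure $\nu-\xi+\xi'$ is nonnegative and agrees with
$\nu$ on $\Pol_r$, so its restriction $\kappa$ to $[t,1]$ is dominated.

Choose $l_0$ such that $t=x(l_0/N)=t^*+O(1/N)$. On $[l_0/N,1/2]$ we have
$g_t(x(y))\sin^2(2\pi y)=4t\cos^2(\pi y)$. This function equals $4t(1-t)$ at the left
end and $0$ at the right end. The trapezoid rule gives
\[
\int g_t\,d\xi'=\int g_t\,d\xi+\frac{2t(1-t)}N+O(N^{-2}).
\]
Also $F(t)\ge\frac t2(H_9-9t^2)=F^*-O(N^{-2})$, because $t^*$ is a critical point of
this cubic. By \eqref{eq:moment},
\[
\sigma_r\ge F^*+\frac{t^*(1-t^*)}{r+1}-O(r^{-2}).
\]
Together with the upper bound, this proves the theorem.
\end{proof}

\begin{corollary}
Let $\gamma=1$, against the configuration model. Infinitely many of the exponents
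$\frac12-\frac1{4r+4}$ are optimal on a nonempty interval of values of $sL/D$. For small
fixed $\eps>0$ and $s=(1+\eps)s_\infty$, the optimal Reservoir size is
$n^{1/2-\Theta(\eps)}$.
\end{corollary}
\begin{proof}
The sequence $\sigma_r$ tends to $\sigma_\infty$ and stays strictly above it. So
$\sigma_r<\sigma_{r-1}$ for infinitely many $r$, and Theorems~\ref{thm:trees}
and~\ref{thm:lower} give the first statement. By Theorem~\ref{thm:cliques}, there are
$r$ and $r'$, both $\Theta(1/\eps)$, such that
$\sigma_r<(1+\eps)\sigma_\infty<\sigma_{r'}$. Apply Theorem~\ref{thm:trees} with $r$ and
Theorem~\ref{thm:lower} with $r'$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{B88} A. D. Barbour. Stein's method and Poisson process convergence.
\emph{J. Appl. Probab.} 25A (1988), 175--184.

\bibitem{BR65} G. R. Blakley and P. Roy. A H\"older type inequality for symmetric
matrices with nonnegative entries. \emph{Proc. Amer. Math. Soc.} 16 (1965), 1244--1245.

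\bibitem{BCHV19} K. Bogerd, R. M. Castro, R. van der Hofstad and N. Verzelen. Detecting
a planted community in an inhomogeneous random graph. arXiv:1909.03217.

\bibitem{BLSVY15} V. Braverman, Z. Liu, T. Singh, N. V. Vinodchandran and L. F. Yang.
New bounds for the CLIQUE-GAP problem using graph decomposition theory. \emph{MFCS} 2015.

\bibitem{D26} S. Dan. Two-sample testing for random graphs without vertex
correspondence. arXiv:2610.07503.

\bibitem{DGR18} H. Dell, M. Grohe and G. Rattan. Lov\'asz meets Weisfeiler and Leman.
\emph{ICALP} 2018.

\bibitem{D10} Z. Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms.
\emph{J. Graph Theory} 64 (2010), 330--342.

\bibitem{EG60} P. Erd\H os and T. Gallai. Graphs with prescribed degrees of vertices (in
Hungarian). \emph{Mat. Lapok} 11 (1960), 264--274.

\bibitem{EHW15} H. Esfandiari, M. Hajiaghayi and D. P. Woodruff. Applications of uniform
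sampling: densest subgraph and beyond. arXiv:1506.04505.

\bibitem{F26} Y. Fei. Testing properties of edge distributions. arXiv:2603.22702.

\bibitem{HSSW12} M. M. Halld\'orsson, X. Sun, M. Szegedy and C. Wang. Streaming and
communication complexity of clique approximation. \emph{ICALP} 2012.

\bibitem{JKTZ23} J. Jin, Z. T. Ke, P. Turner and A. R. Zhang. Phase transition for
detecting a small community in a large network. arXiv:2303.05024.

\bibitem{KO17} A. Khetan and S. Oh. Spectrum estimation from a few entries.
arXiv:1703.06327.

\bibitem{KW18} J. M. Klusowski and Y. Wu. Estimating the number of connected components
in a graph via subgraph sampling. arXiv:1801.04339.

\bibitem{KV17} W. Kong and G. Valiant. Spectrum estimation from samples.
arXiv:1602.00061.

\bibitem{MdR20} C. Mathieu and M. de Rougemont. Large very dense subgraphs in a stream of
edges. \emph{FODS} 2020, 107--117. arXiv:2010.07794.

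\bibitem{McK81} B. D. McKay. Subgraphs of random graphs with specified degrees.
\emph{Congr. Numer.} 33 (1981), 213--223.

\bibitem{M94} H. L. Montgomery. \emph{Ten Lectures on the Interface between Analytic
Number Theory and Harmonic Analysis}. CBMS 84, Amer. Math. Soc., 1994.

\bibitem{RRSS09} S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds
for approximating distribution support size and the distinct elements problem.
\emph{SIAM J. Comput.} 39 (2009), 813--842.

\bibitem{V11} P. Valiant. Testing symmetric properties of distributions.
\emph{SIAM J. Comput.} 40 (2011), 1927--1968.

\bibitem{V85} J. S. Vitter. Random sampling with a reservoir.
\emph{ACM Trans. Math. Software} 11 (1985), 37--57.

\end{thebibliography}

\end{document}
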